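# Ambient Diffusion Policy in Closed Loop: How Much Noise Makes Suboptimal Data Safe?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambient Diffusion Policy admits suboptimal demonstrations above a noise threshold, chosen so that noisy action chunks from the two datasets look alike. A policy, however, conditions on its own *clean* past. We ask whether the threshold keeps this feedback loop stable, and show that it need not. For stationary data with a power-law spectrum of exponent $\alpha$, linear denoisers and long horizons, we find the asymptotically sharp stability threshold, including its constant. If a fraction $\lambda$ of the training data comes from the target, the required noise variance grows at least like $\lambda^{-\alpha/2}$. Adding suboptimal data can therefore destabilize the policy, even when that data is a low-pass copy of the target. Co-training is stable at every weight. We also give a Gaussian example with the published horizons, the published annotation rule and exact Bayes denoisers whose rollouts diverge exponentially with probability one.

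## 1 Introduction

Wei et al. [1] train a Diffusion Policy on a small target dataset $p$ and a large suboptimal dataset $q$. Their high-noise rule uses $q$ above a noise level $\sigma$. They justify it by a contraction theorem: if two stationary Gaussians with power-law tails agree below a cutoff frequency, noise above the spectrum at the cutoff brings them together quickly.

That theorem concerns one unconditioned chunk. During a rollout, the low-noise denoiser writes the target's high frequencies into the executed actions. At the next replanning step, those actions reach the high-noise denoiser as noiseless observations. This denoiser was trained mostly on $q$, and it amplifies frequencies that $q$ lacks. The two halves of the sampler thus form a feedback loop, which has no counterpart when generating a single image.

We determine how much noise this loop needs. Our results are as follows:

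- **A sharp threshold.** With DDPM sampling and replanning at every step, the worst-case stability boundary is asymptotically $J(\sigma)=\sqrt\lambda\,\sin(\omega^\star/2)$. Here $J$ is the Gaussian mutual information rate between clean and noisy target actions, and $\omega^\star$ is the cutoff (Theorem 1).
- **Samplers and chunking.** We also find the constant for every execution length, and for DDIM when $\alpha\ge2$. DDIM needs more noise than DDPM.
- **A natural worst case.** An ideal low-pass copy of the target attains the DDPM threshold (Corollary 1).
- **Divergence with perfect learning.** Instability also occurs with two observations, exact denoisers and an optimal annotation classifier, at every mixing weight (Theorem 2).

## 2 Related Work

**Noise-Dependent Data Usage.** The method originates with Daras et al. [2] and was brought to robotics by Wei et al. [1] and Pace et al. [3]. Their criteria compare noisy samples and do not address rollouts. Rodriguez-Munoz et al. [4] use a sampler that switches between two networks as a proxy for Ambient training. We analyze the same switch.

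**Stability in Imitation Learning.** Simchowitz et al. [5] show that learning errors can compound exponentially. Zhang et al. [6] prevent this with action chunking and with noise injection, an idea also used in DART [7]. Reference [8] studies the stability of a linear plant coupled to a diffusion sampler. The instability studied here arises with infinite data, from the data usage rule itself.

**Classical Tools.** It is well known that interpolating stable controllers can destroy stability, and that least-squares autoregressions are stable. Our proofs use outer functions [9], lifting of periodic systems [10], and the small-gain theorem with its phase-matching converse [11]. The contribution is to identify the loop created by noise-dependent training and compute its worst-case gain.

## 3 Background

### 3.1 Diffusion Policy on Stationary Data

Actions $x_t$ are scalar and are tracked exactly. At time $t$, the policy observes $O=(x_{t-1},\dots,x_{t-n})$, samples $A=(x_t,\dots,x_{t+H-1})$, and executes the first $k\le H$ entries.

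Write $\oint f=\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{i\omega})\,d\omega$, with $z=e^{i\omega}$. A zero-mean stationary law has spectrum $S$ if $\mathbb E x_0x_j=\oint Sz^j$. Let $KO$ be its best linear predictor of $A$, and $\Sigma$ the error covariance. The least-squares linear denoiser at noise level $s$ is

$$h(A_s,O,s)=KO+\Sigma(\Sigma+s^2)^{-1}(A_s-KO).$$

It depends only on $S$, and it is the Bayes denoiser when the law is Gaussian.

The **Ambient policy** uses the denoiser of $S_p$ below $\sigma$. Above $\sigma$, it uses the denoiser of the pooled spectrum $S_r=\lambda S_p+(1-\lambda)S_q$. This is the rule of [1] with $t_{\max}=0$. We sample in continuous time with exact initialization, using the reverse SDE (DDPM, $\gamma=1$) or the probability-flow ODE (DDIM, $\gamma=\frac12$) [12].

The sampler reaches level $\sigma$ with mean $K_rO$. Below that level, its mean $a$ obeys $da/dv=\gamma(\Sigma_p+v)^{-1}(a-K_pO)$, where $v=s^2$. Hence

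$$\mathbb E[A\mid O]=K_pO+\varphi(\Sigma_p)(K_r-K_p)O,\qquad \varphi(y)=\Big(\frac{y}{y+\sigma^2}\Big)^{\gamma}.\tag{1}$$

**Definition 1 (Stability).** A linear policy is *stable* if its mean rollout is square-summable from every square-summable initial history. It *diverges* if some such mean rollout has $\limsup_t|x_t|^{1/t}>1$.

The *long-horizon policy* has $n=\infty$ and $H\to\infty$, with $k$ fixed.

### 3.2 Problem Setting

The target follows a power law, flattened near zero frequency so that its variance is finite:

$$S_p(\omega)=C\,|1-\rho e^{i\omega}|^{-\alpha},\qquad \alpha>1,\quad \tfrac12\le\rho<1.$$

Fix $\omega^\star\in(0,\pi)$ and $\Lambda\ge1$. Call $|\omega|\le\omega^\star$ the *pass band* and its complement the *stop band*. Let $\mathcal R_\lambda$ be the set of even spectra satisfying

$$S_r=S_p\ \text{ on the pass band},\qquad \lambda S_p\le S_r\le\Lambda S_p\ \text{ everywhere}.$$

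Pooling with any $q$ that agrees with $p$ on the pass band and has $S_q\le\Lambda S_p$ gives a member of $\mathcal R_\lambda$. These are the low-frequency agreement and power-law tail assumptions of [1, Theorem 1].

The class also covers the ablation of [1] that uses $q$ alone above $\sigma$. There, $\lambda$ is a lower bound on $S_q/S_p$, and for Gaussian data both denoisers are exact.

> **Problem Statement:** Find the noise thresholds $\sigma$ at which the Ambient policy is stable for every $S_r\in\mathcal R_\lambda$.

## 4 Theoretical Results

All proofs are in Appendix A. We begin with the classical reason why filtering and co-training need no stability condition.

**Proposition 1 (One training distribution implies stability).** *A linear policy trained at all noise levels on one spectrum, bounded above and away from zero, is stable for all $n\le\infty$, $H$ and $k$. A policy with exact denoisers for one stationary law preserves that law's distribution of $O$.*

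### 4.1 The Stability Threshold

Define

$$J(\sigma)=\begin{cases}\oint\frac12\log(1+S_p/\sigma^2)&\text{for DDPM},\\[3pt] \oint\operatorname{arsinh}\big(\sqrt{S_p}/\sigma\big)&\text{for DDIM}.\end{cases}$$

The execution length enters through

$$\frac1{\kappa_k}=\sup_{|\zeta|=1}B(\zeta),\qquad B(\zeta)=\frac{2|1-\zeta|}{k}\sum_{\substack{w^k=\zeta\\ |\arg w|>\omega^\star}}\frac1{|1-w|^2}.$$

In particular, $\kappa_1=\sin(\omega^\star/2)$.

**Theorem 1 (Sharp threshold for closed-loop stability).** *Fix $C,\alpha,\omega^\star,\Lambda,k$ and $\varepsilon\in(0,1)$. For DDIM, assume $\alpha\ge2$. There exist $\sigma_0$ and $\rho_0<1$ such that the following holds for all $\sigma\ge\sigma_0$, $\rho\in[\rho_0,1)$ and $\lambda\in[0,1]$.*

1. *If $J(\sigma)\le(1-\varepsilon)\kappa_k\sqrt\lambda$, the long-horizon Ambient policy is stable for every $S_r\in\mathcal R_\lambda$.*
2. *If $J(\sigma)\ge(1+\varepsilon)\kappa_k\sqrt\lambda$, it diverges for some $S_r\in\mathcal R_\lambda$ with $S_r\le S_p$. For this $S_r$, the policy also diverges for all sufficiently large finite $n$ and $H$.*

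The stability boundary is therefore

$$\boxed{J(\sigma)=\kappa_k\sqrt\lambda.}$$

To see the mechanism, take $k=1$. The pooled predictor whitens the history, which amplifies a missing frequency $\omega$ by up to $\lambda^{-1/2}$. Its prediction starts abruptly where the history ends, so the amplified signal acquires low-frequency content that noise does not mask. The resulting loop gain is asymptotically $J/(\sqrt\lambda\sin(\omega/2))$.

### 4.2 Low-Pass Data Is a Worst Case

Condition $(\star)$ of [1] asks that $\sigma^2$ exceed the power law at the cutoff. In our notation that level is $\sigma_\star^2=C(2\sin(\omega^\star/2))^{-\alpha}$. Define

$$\boxed{\sigma_\lambda^2=\sigma_\star^2\,\big(\lambda\sin^2(\pi/\alpha)\big)^{-\alpha/2}.}$$

**Corollary 1 (More suboptimal data requires more noise).** *Consider the long-horizon DDPM policy with $k=1$. Let $\lambda\to0$, with $1-\rho=o(\sqrt\lambda)$ and $\sigma=c\,\sigma_\lambda$ for a fixed $c>0$.*

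1. *If $c>1$, the policy is eventually stable for every $S_r\in\mathcal R_\lambda$.*
2. *If $c<1$, it eventually diverges for the low-pass copy $S_q=S_p\mathbf 1_{|\omega|\le\omega^\star}$.*

*For DDIM, the critical $\sigma$ of Theorem 1 is asymptotic to $\sigma_\lambda$ times*

$$\Big(\frac{\Gamma(1/2-1/\alpha)}{\sqrt\pi\,\Gamma(1-1/\alpha)}\Big)^{\alpha/2}\quad\text{if }\alpha>2,\qquad\qquad \frac{\log(1/\lambda)}{\pi}\quad\text{if }\alpha=2.$$

Most exponents measured in [1] are close to $2$. At $\alpha=2$, the DDPM threshold is $\sigma_\star^2/\lambda$.

### 4.3 Divergence with Exact Denoisers

The next result uses the default horizons of [1] and places no restriction on the denoisers. The annotation rule of [1] selects the least noise level at which a $p$-versus-$q$ classifier has mean output above $\frac12-\tau$ on noisy chunks from $q$.

**Theorem 2 (Passing the classifier test does not imply stability).** *Take $n=2$, $H=16$, $k=8$, $\tau=0.05$ and DDIM. There are zero-mean stationary Gaussian laws $p,q$ with the following properties.*

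1. *With the Bayes classifier, the annotation rule returns a threshold in $[1,30]$.*
2. *Take any $\sigma\in[1,30]$ and $\lambda\in[0,1)$. Use the exact Bayes denoisers of $p$ below $\sigma$ and of $\lambda p+(1-\lambda)q$ above $\sigma$. From every initial state, the observation after $b$ chunks satisfies*
$$\liminf_{b\to\infty}\|O^{(b)}\|^{1/b}\ge1.39\quad\text{almost surely}.$$

In this example the target holds a position with a periodic tremor, while the suboptimal demonstrator drifts smoothly. By Proposition 1, co-training on the same data preserves the pooled observation distribution forever.

## 5 Implications for Dataset Annotation

**Mixing Weights.** Neither $(\star)$ nor the classifier rule depends on $\lambda$. Theorem 1 shows that a threshold guaranteeing stability over $\mathcal R_\lambda$ must depend on it. Holding the target's sampling weight fixed keeps the required noise bounded as the suboptimal dataset grows.

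**Dithering.** Add to each suboptimal trajectory an independent process with spectrum $\lambda_0S_p\mathbf 1_{|\omega|>\omega^\star}$, where $0<\lambda_0\le1$. After enlarging $\Lambda$, every pooled spectrum then lies in $\mathcal R_{\lambda_0}$. Theorem 1 gives one threshold that is safe for all dataset sizes.

**Action Chunking.** Riemann sums give $\kappa_k\to\frac\pi2\tan(\omega^\star/2)$ as $k\to\infty$. No fixed execution length changes the scaling in $\lambda$. For a small cutoff, long executions enlarge the permitted $J$ by a factor of only about $\pi/2$.

## 6 Limitations and Future Work

Our model has scalar actions, exact tracking and continuous-time sampling. We do not claim that the networks trained in [1] diverge. The stability guarantee in Theorem 1 requires linear denoisers and the long-horizon limit. Theorem 2 shows that instability survives without those assumptions, but gives no sharp threshold. The constant for DDIM with $\alpha<2$ remains open, as does the effect of the low-noise interval $[0,t_{\max})$.

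## 7 Conclusion

Training different noise levels on different data removes the stationarity that makes co-training stable. Under a spectral power law, long-horizon stability is restored once $J(\sigma)$ falls below $\kappa_k\sqrt\lambda$. When target data is scarce, this takes far more noise than contraction of a single chunk.

## Appendix A: Proofs

**Preliminaries.** Let $\mathbb D$ be the open unit disc. For an even function $f$ bounded above and away from zero, the outer function

$$F(w)=\exp\oint\frac{z+w}{z-w}\log f(z)\tag{2}$$

has boundary modulus $f$ almost everywhere and real Taylor coefficients $F_j$. It satisfies $\inf f\le|F|\le\sup f$ on $\mathbb D$ [9]. We identify $F$ with the causal filter $(Fx)_t=\sum_jF_jx_{t-j}$, and write $T_F$ for its lower-triangular Toeplitz matrix on $\ell^2(\mathbb N)$.

Let $P$ and $L$ be outer with $|P|^2=S_p$ and $|L|^2=S_r/S_p$. Thus $\sqrt\lambda\le|L|\le\sqrt\Lambda$ on $\mathbb D$.

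### A.1 One training distribution implies stability

*Proof of Proposition 1.* For finite $n$, the data satisfy $O'=FO+\nu$. Here $O'$ is the observation $k$ steps later, $F$ is the closed-loop matrix, and $\nu$ is uncorrelated with $O$.

Suppose $v^*F=\beta v^*$ with $v\ne0$ and $|\beta|\ge1$. By stationarity, $v^*O'$ and $v^*O$ have equal variance, which forces $v^*\nu=0$. Then $v^*O'=\beta v^*O$ is a nontrivial linear relation among finitely many actions. This is impossible for a spectrum bounded away from zero.

For $n=\infty$, the mean rollout has zero future innovations. It is square-summable because the outer factor and its inverse are bounded.

Finally, an exact sampler reproduces the joint law of $(O,A)$. By stationarity, $O'$ then has the law of $O$. ∎

### A.2 The feedback loop

Put $e=P^{-1}x$ and $u=L^{-1}e$. These sequences are white under $S_p$ and $S_r$, respectively. The pooled prediction of $e_{t+j}$ from the past is therefore $\hat e_j=\sum_{m\ge1}L_{j+m}u_{t-m}$.

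For the long-horizon policy, $(K_r-K_p)O=T_P\hat e$ and $\Sigma_p=T_PT_P^*$. The latter is the strong limit of its finite sections. Since $\varphi(T_PT_P^*)T_P=T_P\varphi(T_P^*T_P)$, Eq. (1) gives the mean dynamics

$$e_{t+i}=(M\hat e)_i\quad(0\le i<k),\qquad M=\varphi(T_P^*T_P).$$

Equivalently, $e_{t+i}=(\Delta_ie)_t$ at replanning times $t$, where

$$\Delta_i(w)=\frac1{L(w)}\sum_{m\ge1}w^m\sum_{j\ge0}M_{ij}L_{j+m}.\tag{3}$$

Group the innovations into blocks $\mathbf e_b=(e_{bk},\dots,e_{bk+k-1})$. Then $\mathbf e_b=\sum_{l\ge1}G_l\mathbf e_{b-l}$, and $G(\zeta)=\sum_lG_l\zeta^l$ has entries

$$G(\zeta)_{ii'}=\frac1k\sum_{w^k=\zeta}w^{i'}\Delta_i(w),\qquad 0\le i,i'<k.\tag{4}$$

We use two criteria.

- **Stability.** Suppose $G$ is bounded and $\det(\mathrm{Id}-G)$ is bounded away from zero on $\mathbb D$. The initial history contributes a square-summable input, and $(\mathrm{Id}-G)^{-1}$ is a bounded causal filter. Hence the policy is stable.
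- **Divergence.** Suppose $G(\zeta)v=v$ with $\zeta\in\mathbb D$ and $v\ne0$. Then $\zeta\ne0$, and $\mathbf e_b=\zeta^{-b}v$ is a solution with square-summable past. The real or imaginary part of $x=Pe$ grows exponentially.

### A.3 The executed rows concentrate at zero frequency

In A.3–A.5, $o(\cdot)$ refers to the limit $\sigma\to\infty$, $\rho\to1$, at arbitrary relative rates. Write $\mathbb T_\delta=\{\delta\le|\omega|\le\pi\}$.

**Lemma 1.** *We have $J\to0$. For $i<k$, there are bounded functions $\mu_i$ with $M_{ij}=\oint z^j\mu_i$ and $\mu_0\ge0$ such that, for every fixed $\delta>0$,*

$$\oint\mu_0=2J+o(J),\qquad \oint|\mu_i-\mu_0|=o(J),\qquad \|\mu_i\|_{C^1(\mathbb T_\delta)}=o(J).$$

*Proof.* **An exact formula for DDPM.** First consider DDPM with an arbitrary threshold $s>0$. Define

$$\psi=\tfrac12\log(1+S_p/s^2),\qquad I(s)=\oint\psi,\qquad \Psi(w)=\oint\frac{z+w}{z-w}\psi,\qquad E=e^{-\Psi}.$$

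Then $|E|^2=s^2/(S_p+s^2)$ on the circle, and $E_0=e^{-I}$. Since $T_P^*T_P+s^2=s^2T_{1/E}^*T_{1/E}$, we obtain $M=\mathrm{Id}-T_ET_E^*$. Set

$$\mu_0=1+E_0^2-2E_0\operatorname{Re}E=\frac{S_p}{S_p+s^2}+|E-E_0|^2,$$

$$\mu_i=\bar z^{\,i}\mu_0-(\bar E-E_0)\sum_{l=0}^{i-1}E_{i-l}\bar z^{\,l}.$$

The first expression for $\mu_0$ gives $\oint z^j\mu_0=\mathbf 1_{j=0}-E_0E_{|j|}$ for all integers $j$. Consequently, for $j\ge0$,

$$\oint z^j\mu_i=\mathbf 1_{i=j}-\sum_{l=0}^{\min(i,j)}E_{i-l}E_{j-l}=M_{ij}.$$

**Estimates uniform in $s$ and $\rho$.** We have $\oint\mu_0=1-e^{-2I}=2I+O(I^2)$. Positivity of $\mu_0$ gives $E_0|E_j|\le2I$ for $j\ge1$. Together with $|E_j|\le1$, this yields $|E_j|\le4I$. Also $\oint|E-E_0|^2\le2I$, so

$$\oint|\mu_i-\bar z^{\,i}\mu_0|=O(I^{3/2}).$$

Since $S_p\ge C2^{-\alpha}$, we have $I\ge\frac12\log(1+C2^{-\alpha}/s^2)$. On $\mathbb T_{\delta/2}$, the spectrum and its first two derivatives are bounded. Hence $\|\psi\|_{C^2(\mathbb T_{\delta/2})}=O_\delta(I)$.

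Split $\psi$ by a smooth cutoff into two parts. One has $C^2$ norm $O_\delta(I)$, so its conjugate function has $C^1$ norm $O_\delta(I)$. The other has integral at most $I$ and is supported away from $\mathbb T_\delta$. It follows that $\|\Psi\|_{C^1(\mathbb T_\delta)}=O_\delta(I)$.

Because $\operatorname{Re}\Psi\ge0$, the same bound holds for $E-E_0$. Therefore

$$\|\mu_i\|_{C^1(\mathbb T_\delta)}=O_\delta\big(I^2+(1+s^2)^{-1}\big).$$

All of these errors are $O_\delta(R(s))$, where $R=I^{3/2}+I^2+(1+s^2)^{-1}$.

**Averaging for DDIM.** For DDPM, put $\langle f\rangle=f(\sigma)$. For DDIM, put $\langle f\rangle=\frac2\pi\int_0^{\pi/2}f(\sigma\sin\theta)\,d\theta$. In both cases,

$$\varphi(y)=\Big\langle\frac{y}{y+s^2}\Big\rangle,\qquad J=\langle I\rangle.$$

For DDIM, the first identity is an elementary integral. The second follows by dividing the first by $2y$ and integrating over $0<y<S_p$. We take the required $\mu_i$ to be the averages of those constructed above.

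We claim that $\langle R\rangle=o(J)$. The bound $S_p\le2^{\alpha/2}C|1-z|^{-\alpha}$ shows that $I(s)\to0$ as $s\to\infty$, and that $J\to0$, both uniformly in $\rho$. By Fatou's lemma, $s^2I(s)\to\infty$ as $s\to\infty$ and $\rho\to1$, since $|1-z|^{-\alpha}$ is not integrable. Thus $R/I\to0$ in this limit, which proves the claim for DDPM.

For DDIM, it remains to bound the levels below a fixed $s_0$. They contribute $O(1/\sigma)$, because $I(s)\le I(1)+\log^+(1/s)$. When $\alpha\ge2$, Fatou's lemma gives $\sigma J\to\infty$. This proves the claim.

Finally, $\oint|\bar z^{\,i}-1|\mu_0\le2k\delta J+o(J)$ for every $\delta>0$. This gives $\oint|\mu_i-\mu_0|=o(J)$. ∎

### A.4 The loop gain

**Lemma 2.** *Suppose $J\asymp\sqrt\lambda$, and put $\ell=\oint\mu_0L\big/\oint\mu_0$. Uniformly over $S_r\in\mathcal R_\lambda$, the following statements hold.*

1. *$|\ell|\le1+o(1)$.*
2. *For fixed $\eta>0$, uniformly over $w\in\mathbb D$ with $|1-w|\ge\eta$,*
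$$\Delta_i(w)=\frac{2J\ell\,w}{(1-w)L(w)}+o(1).\tag{5}$$
3. *Each $\Delta_i$ is bounded on $\mathbb D$, and its essential supremum on the pass band is $o(1)$.*

*Proof.* The first statement follows from Lemma 1, since $|L|=1$ on the pass band.

By (3), $L\Delta_i=\mathcal N[\mu_i]$, where

$$\mathcal N[f](w)=\oint f(z)\,w\,\frac{L(z)-L(w)}{z-w}.$$

For $f\in C^1$, we have $\sup_{\mathbb D}|\mathcal N[f]|=O(\|f\|_{C^1})$. To see this, subtract the constant $f(w/|w|)$ from $f$. Then use $\mathcal N[1]=L(w)-L(0)$ and $|z-w/|w||\le2|z-w|$.

Let $\chi$ be a smooth cutoff equal to $1$ on $|\omega|\le\delta$ and supported in $|\omega|\le2\delta$, with $\delta<\min(\eta,\omega^\star)/4$. Lemma 1 gives $\mathcal N[(1-\chi)\mu_i]=o(J)$ on all of $\mathbb D$.

For $|1-w|\ge\eta$, replace $z-w$ by $1-w$ on the support of $\chi$. This gives

$$\mathcal N[\mu_i](w)=\frac{2Jw}{1-w}\big(\ell-L(w)\big)+O_\eta(\delta J)+o(J).$$

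Divide by $L(w)$, use $|L|\ge\sqrt\lambda\asymp J$, and let $\delta\to0$. This proves (5).

By (2), $L$ extends analytically across the interior of the pass band. Hence $\mathcal N[\chi\mu_i]$ is bounded on $\mathbb D$, and so is $\Delta_i$.

On the arc $|\omega|\le\omega^\star/2$, formula (2) gives $|L'|=O(\log(\Lambda/\lambda))$. On this arc, therefore, $\Delta_i=O(J\log(\Lambda/\lambda))=o(1)$. On the rest of the pass band, apply (5) with $|L|=1$. ∎

The maximum principle now gives $\|\Delta_i\|_\infty=O(1)$ and $\|\Delta_i-\Delta_0\|_\infty=o(1)$. Thus the rows of (4) agree up to $o(1)$. Uniformly on $\mathbb D$,

$$\det(\mathrm{Id}-G)=1-g+o(1),\qquad g(\zeta)=\frac1k\sum_{w^k=\zeta}(1+w+\dots+w^{k-1})\Delta_0(w).\tag{6}$$

### A.5 The stability threshold

*Proof of Theorem 1.* The classes $\mathcal R_\lambda$ shrink as $\lambda$ grows. We may therefore decrease $\lambda$ in part 1, or increase it in part 2, until the hypothesis holds with equality. Then $\sqrt\lambda\asymp J\to0$, and Lemma 2 applies.

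**Part 1.** On the unit circle, $w/(1-w)^2=-|1-w|^{-2}$. Lemma 2 gives, for almost every $|\zeta|=1$,

$$g(\zeta)=-\frac{2J\ell(1-\zeta)}k\sum_{\substack{w^k=\zeta\\|\arg w|>\omega^\star}}\frac1{|1-w|^2L(w)}+o(1).$$

Hence $\|g\|_\infty\le J/(\kappa_k\sqrt\lambda)+o(1)=1-\varepsilon+o(1)$. By (6), the policy is stable.

**Part 2.** The function $B$ is lower semicontinuous. We can thus fix a nonreal $\zeta_0$ on the circle with $(1+\varepsilon)\kappa_kB(\zeta_0)>1+\varepsilon/2$. Let $\mathcal W$ be the set of its $k$-th roots in the stop band.

For small $\nu>0$, put $S_r=\lambda S_p$ on the arcs $\{we^{i\theta}:0\le\theta\le\nu\}$, $w\in\mathcal W$, and on their conjugates. Put $S_r=S_p$ elsewhere. Because $\zeta_0$ is nonreal, the conjugate arcs stay away from all its $k$-th roots.

Fix $\sigma$ and $\rho$, and let $\nu\to0$. Then $L\to1$ boundedly almost everywhere, so $\ell\to1$. For $w\in\mathcal W$, formula (2) gives, locally uniformly in $\operatorname{Re}\xi>0$,

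$$\log L(we^{-\nu\xi})\longrightarrow\frac{\log\lambda}{2\pi}\int_0^1\frac{dt}{\xi+it}=\frac{\log\lambda}{2\pi i}\log\frac{\xi+i}{\xi}=:-\Theta(\xi).$$

At the other roots of $\zeta_0$, the limit is $0$. The function $\Theta$ maps the right half-plane conformally onto the strip $0<\operatorname{Re}\Theta<\frac12\log(1/\lambda)$.

Equations (5) and (6) now give

$$\det\big(\mathrm{Id}-G(\zeta_0e^{-k\nu\xi})\big)=1-ae^{\Theta(\xi)}+\text{error},\qquad a=-\frac{2J(1-\zeta_0)}k\sum_{w\in\mathcal W}\frac1{|1-w|^2}.$$

The error has two terms. The first is $o(1)$ uniformly in $\nu$ and $\xi$, while the points $we^{-\nu\xi}$ stay a fixed distance from $1$. The second tends to zero locally uniformly in $\xi$ as $\nu\to0$.

We have $(1+\varepsilon/2)\sqrt\lambda<|a|<2\sqrt\lambda$. The map $y=ae^{\Theta(\xi)}$ is a covering of the annulus $|a|<|y|<|a|/\sqrt\lambda$. For small $\lambda$, this annulus contains the closed disc $|y-1|\le\varepsilon/4$. Choose an analytic inverse branch near that disc.

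First take $\sigma$ large and $\rho$ close to $1$, and then take $\nu$ small. The error on the disc is then less than $\varepsilon/4$. Rouché's theorem gives a zero of $\det(\mathrm{Id}-G)$ in $\mathbb D$, so the policy diverges.

**Finite horizons.** The inverses of the finite sections of a bounded, positive, invertible operator converge strongly and boundedly to its inverse. Apply this to the covariance operators of the past under $S_p$ and $S_r$. The predictors, their adjoints and $\Sigma_p$ then converge strongly and boundedly as $n,H\to\infty$. Hence the $k$ executed rows of (1) converge in $\ell^2$.

Form the block determinant of A.2 from these rows, using $x$ in place of $e$. It converges locally uniformly on $\mathbb D$. Its limit equals $1$ at the origin, and has a zero in $\mathbb D$ because of the geometric solution just found. By Hurwitz's theorem, a zero persists for all large $n$ and $H$. ∎

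### A.6 Low-pass data is a worst case

*Proof of Corollary 1.* Put $\omega_\sigma=(C/\sigma^2)^{1/\alpha}\asymp\sqrt\lambda$. Rescaling and dominated convergence give

$$J\sim\frac{\omega_\sigma}{2\pi}\int_0^\infty\log(1+y^{-\alpha})\,dy=\frac{\omega_\sigma}{2\sin(\pi/\alpha)}.$$

Thus $J/(\kappa_1\sqrt\lambda)\to c^{-2/\alpha}$, and Theorem 1 proves part 1.

For part 2, we first show that $\ell\to1$. By (2), the low-pass copy has $L(1)=1$ and $|L(z)-1|=O(|1-z|\log(1/\lambda))$ on the circle.

Put $\beta=\min(\alpha,2)>1$, so that $\psi=O((\omega_\sigma/|\omega|)^\beta)$. Using $E_1=-2E_0\oint\psi\cos\omega$, we obtain

$$\tfrac12\oint\mu_0|1-z|^2=1-e^{-2J}\Big(1+2\oint\psi\cos\omega\Big)\le2J^2+\oint\psi\,\omega^2=O(J^\beta).$$

By Cauchy–Schwarz, $|\ell-1|=O(J^{(\beta-1)/2}\log(1/\lambda))\to0$.

Integrating (2) over the stop band shows that $-\log L$ maps $\mathbb D$ conformally onto the strip from A.5. The two ends of the strip correspond to $w_\star=e^{i\omega^\star}$ and $\bar w_\star$.

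Put $a=2Jw_\star/(1-w_\star)$. Then $a\to0$ and $|a|/\sqrt\lambda\to c^{-2/\alpha}>1$. On a fixed small disc around $1$, the map $y=a/L(w)$ therefore has inverse branches with images arbitrarily close to $w_\star$. Along a sufficiently close branch, (5) gives $1-\Delta_0=1-y+o(1)$. Rouché's theorem proves divergence.

For DDIM with $\alpha>2$, the same rescaling and the identity $J=\langle I\rangle$ multiply the asymptotic value of $J$ by

$$\frac2\pi\int_0^{\pi/2}(\sin\theta)^{-2/\alpha}\,d\theta=\frac{\Gamma(1/2-1/\alpha)}{\sqrt\pi\,\Gamma(1-1/\alpha)}.$$

For $\alpha=2$ and $\sigma\asymp\lambda^{-1/2}\log(1/\lambda)$, the range $\sqrt\lambda\ll|\omega|\ll1$ dominates the integral and gives $J\sim\sqrt C\log(1/\lambda)/(2\pi\sigma)$. Solving $J=\kappa_1\sqrt\lambda$ yields both stated factors. ∎

### A.7 Divergence with exact denoisers

*Proof of Theorem 2.* Let $(t_j)$ be $3$-periodic. Let $g_0,g_1,g_2,t_0,t_1,t_2$ and $(Z_j)$ be independent standard Gaussians. For small $\eta>0$, define

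$$p:\quad x_j=\eta^{-2}g_0+t_j+\eta Z_j,$$

$$q:\quad x_j=\eta^{-2}g_0+\frac{\sqrt3}{\eta}\,(g_1\cos\eta j+g_2\sin\eta j)+\eta Z_j.$$

Index time so that $O$ consists of $x_{-1},x_0$ and $A=(x_1,\dots,x_{16})$. We compute limits as $\eta\to0$. The final inequalities are strict and the convergence is uniform in $\sigma\in[1,30]$, so one sufficiently small $\eta$ works.

**The annotation.** Let $p_\sigma,q_\sigma$ be the densities of the noisy chunks, and put $\mathrm{BC}=\int\sqrt{p_\sigma q_\sigma}$. The Bayes classifier has mean output $\frac12-D(\sigma)$ under $q_\sigma$, where

$$D=\frac14\int\frac{(p_\sigma-q_\sigma)^2}{p_\sigma+q_\sigma},\qquad \frac{1-\mathrm{BC}}2\le D\le1-\mathrm{BC}.$$

By data processing, $D$ is nonincreasing in $\sigma$.

After multiplication by $\eta^2$, the chunk average has the same limiting law under $p$ and $q$. It also becomes independent of the centred chunk. It therefore suffices to compare centred chunks.

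Under $p$, the limiting centred covariance has rank two, with eigenvalues at most $6$. Under $q$, it has rank one, with eigenvalue $3\sum_{j=1}^{16}(j-8.5)^2=1020$.

Let $r_i$ be the eigenvalues of the noisy $q$-covariance relative to the noisy $p$-covariance. Then

$$\mathrm{BC}=\prod_i\Big(\frac{2\sqrt{r_i}}{1+r_i}\Big)^{1/2}.$$

One $r_i$ lies between $(\sigma^2+1020)/(\sigma^2+6)$ and $1+1020/\sigma^2$. At most two others differ from $1$, and they lie in $[(1+6/\sigma^2)^{-1},1]$.

At $\sigma=1$ this gives $\mathrm{BC}<0.41$, and at $\sigma=30$ it gives $\mathrm{BC}>0.96$. Hence $D(1)>0.05>D(30)$, which proves part 1.

**The unstable branch.** First take $\lambda=0$. Put $c=(x_0+x_{-1})/2$ and $d=x_0-x_{-1}$. These are independent under each law. Since $\operatorname{Var}c\to\infty$, the regression coefficients of $x_j-c$ on $c$ tend to zero.

Under $q$, the limiting prediction of $x_j$ is $c+(j+\frac12)d$. Under $p$, it is $c+d/2$, $c$ or $c-d/2$, according as $j\equiv0,1$ or $2\pmod3$.

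Moreover, $\Sigma_p\to\frac32yy^{\mathsf T}$, where $y$ is the indicator of $\{1,4,\dots,16\}$. Its nonzero eigenvalue is $9$, so

$$\varphi(\Sigma_p)\to\frac{3}{\sqrt{9+\sigma^2}}\,\frac{yy^{\mathsf T}}6.$$

In the limit, $y^{\mathsf T}(K_q-K_p)O=54d$. Equation (1) therefore gives the mean outputs

$$x_7=c+\frac{27\,d}{\sqrt{9+\sigma^2}},\qquad x_8=c-\frac d2.$$

The limiting closed-loop matrix is triangular in the coordinates $(c,d)$. Its eigenvalues are $1$ and

$$-\frac12-\frac{27}{\sqrt{9+\sigma^2}}<-1.395\qquad(\sigma\le30).$$

For small $\eta$, the closed-loop matrix thus has a real eigenvalue below $-1.39$. Let $v$ be a unit left eigenvector for it, and put $U=v^{\mathsf T}O$.

**The exact mixture.** Now take any $\lambda<1$. At level $\sigma$, the sampler has law

$$\pi(O)\,p_\sigma(\cdot\mid O)+(1-\pi(O))\,q_\sigma(\cdot\mid O),$$

where $\pi(O)$ is the posterior probability of $p$ given $O$. The policy therefore follows the unstable branch with probability $1-\pi(O)$, and the policy of $p$ otherwise. Each branch has Gaussian noise with a fixed nonsingular covariance.

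Both $c$ and $d$ have strictly larger variance under $q$ than under $p$. For $d$, the limiting variances are $3$ and $2$. Hence $\pi(O)$ has a Gaussian tail in $\|O\|$. Writing $U'$ for the next value of $U$, we obtain constants $C_1,c_1>0$ with

$$\Pr\big(|U'|<1.39|U|\ \big|\ O\big)\le C_1e^{-c_1U^2}.$$

Choose $U_0>0$ so that $\sum_{b\ge0}C_1\exp(-c_1U_0^2\,1.39^{2b})\le\frac12$. From any state with $|U|\ge U_0$, the quantity $|U|$ grows by a factor of at least $1.39$ at every later step, with probability at least $\frac12$.

From any state, the Gaussian noise gives $|U'|\ge U_0$ with probability bounded below by a positive constant. Thus the conditional probability of eventual geometric growth is bounded away from zero along every rollout. By Lévy's zero–one law, this event has probability one. ∎
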